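# Central series of torsion-free nilpotent groups in all computable copies

Claude

*Autonomous unpublished manuscript*

**Annotation.** We determine which computably enumerable (c.e.) Turing degrees can be prescribed to the terms of the upper and lower central series of a computable torsion-free nilpotent group, so that they are the same in all its computable copies. In class $n\ge3$ there is no restriction. In class 2 the commutant can have any c.e. degree, but the center can have only degree $\mathbf 0$ or $\mathbf 0'$. Whenever the degrees can be prescribed, the group can be chosen computably orderable in every computable copy. This answers two questions of Csima and Solomon. For $n\ge3$ we also describe how the degrees can vary from copy to copy: their joint spectra are exactly the joint spectra of intrinsically c.e. relations on computable structures of finite signature.

**Keywords:** computable group, torsion-free nilpotent group, central series, degree spectrum, computable order.

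## 1. Basic notions and the problem

### 1.1 Nilpotent groups

We write $[x,y]=x^{-1}y^{-1}xy$. Longer commutators are left-normed, and $[x,y^{(l)}]$ stands for $[x,y,\dots,y]$ with $l$ entries $y$. The lower central series is $G=\gamma_1G\ge\gamma_2G\ge\cdots$, and the upper one is $1=\zeta_0G\le\zeta_1G\le\cdots$. For any generating set of $G$,

$$g\in\zeta_iG\iff[g,x_1,\dots,x_i]=1\text{ for all generators }x_1,\dots,x_i.\tag{1}$$

The *isolator* of $\gamma_2G$ consists of the elements having a positive power in $\gamma_2G$. In a torsion-free nilpotent group, roots are unique and roots of central elements are central [1]. An *order* is a linear order invariant under multiplication on both sides.

### 1.2 Constructivizations and spectra

A *constructivization* of an infinite group $G$ is a bijection $\nu:\mathbb N\to G$ under which multiplication is computable; equivalently, it is a computable copy of $G$ [3]. A group that has one is *computable*. For $H\subseteq G$, let $T(G,H,\nu)$ be the Turing degree of $\nu^{-1}(H)$. A group is *autostable* if any two of its computable copies are computably isomorphic.

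**Definition 1.** The *spectrum* $\mathrm{Sp}(G)$ of a computable nilpotent group of class $n$ is the set of tuples

$$\big(T(G,\zeta_1G,\nu),\dots,T(G,\zeta_{n-1}G,\nu);\ T(G,\gamma_2G,\nu),\dots,T(G,\gamma_nG,\nu)\big),$$

where $\nu$ runs over all constructivizations of $G$.

**Definition 2.** Let $R_1,\dots,R_m$ be relations on a computable structure $\mathfrak A$, and let $f$ run over the isomorphisms of $\mathfrak A$ onto computable structures. The *joint spectrum* of these relations is the set of tuples $(\deg f(R_1),\dots,\deg f(R_m))$. A relation $R$ is *intrinsically c.e.* if every $f(R)$ is c.e.

The subgroups $\gamma_iG$ and the complements of the $\zeta_iG$ are intrinsically c.e. Hence all degrees occurring in $\mathrm{Sp}(G)$ are c.e.

### 1.3 The questions of Csima and Solomon

Most arguments about nilpotent groups proceed by induction along a central series. To make them effective, one would like to choose a copy of the group in which the series is simple. The following results limit what can be expected. Here $n\ge2$, and $\mathbf d_1,\dots,\mathbf d_{n-1},\mathbf e_2,\dots,\mathbf e_n$ are arbitrary c.e. degrees; we abbreviate this tuple as $(\hat{\mathbf d};\hat{\mathbf e})$.

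**Theorem 1** (Latkin [4]). *There is a computable nilpotent group $G$ of class $n$ such that $T(G,\gamma_iG,\nu)=\mathbf e_i$ for $2\le i\le n$ and every constructivization $\nu$.*

**Theorem 2** (Csima and Solomon [5]). *There is a torsion-free nilpotent group of class $n$ with a constructivization that realizes $(\hat{\mathbf d};\hat{\mathbf e})$ and admits a computable order.*

The group in Theorem 1 has torsion, while Theorem 2 controls only one copy. Csima and Solomon therefore asked the following.

1. Does Theorem 1 hold for torsion-free groups? If so, can the group have a computable order in some, or even in every, computable copy?
2. Is there a similar theorem for the upper central series? If so, can the group be torsion-free, or computably orderable?

Latkin answered the first half of the second question.

**Theorem 3** (Latkin [6]). *There is a computable nilpotent group $G$ of class $n$ with $\mathrm{Sp}(G)=\{(\hat{\mathbf d};\hat{\mathbf e})\}$.*

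His proof recognizes generators by the finite orders of certain elements, so torsion is essential to it. His theorem also controls the computability of the terms and quotients as abstract groups, which we do not consider.

### 1.4 The main results

We settle both questions. The first has a positive answer in every class. For torsion-free groups, the second has a positive answer in class at least 3 and a negative answer in class 2.

**Theorem 4.** *For $n\ge2$ and c.e. degrees $\mathbf d_1,\dots,\mathbf d_{n-1},\mathbf e_2,\dots,\mathbf e_n$, the following are equivalent:*

(a) *there is a computable torsion-free nilpotent group $G$ of class $n$ with $\mathrm{Sp}(G)=\{(\hat{\mathbf d};\hat{\mathbf e})\}$;*

(b) *there is such a group that has a computable order under every constructivization;*

(c) *either $n\ge3$, or $n=2$ and $\mathbf d_1\in\{\mathbf 0,\mathbf 0'\}$.*

*If $n\ge3$ or $\mathbf d_1=\mathbf 0$, the group in* (b) *can be chosen autostable.*

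For $n\ge3$ this is the one-point case of a description of all spectra.

**Theorem 5.** *Let $n\ge3$. A set of $(2n-2)$-tuples of degrees is the spectrum of a computable torsion-free nilpotent group of class $n$ if and only if it is the joint spectrum of $2n-2$ intrinsically c.e. relations on an infinite computable structure of finite signature. The group can be chosen to have a computable order under every constructivization.*

The exception in class 2 comes from an algebraic dichotomy.

**Theorem 6.** *Let $G$ be a computable torsion-free nilpotent group of class 2, let $Z$ be its center, and let $I$ be the isolator of $\gamma_2G$. If $Z/I$ has finite rank, or $Z$ is the centralizer of a finite set, then $Z$ is computable under every constructivization. Otherwise $T(G,Z,\nu)=\mathbf 0'$ for some $\nu$.*

In Sections 3 and 4 we attach a group to an arbitrary structure and compute its central series. In Section 5 we show that every computable copy of the group comes from a copy of the structure. Theorem 6 is proved in Section 6, and Section 7 treats the case $n=2$, $\mathbf d_1=\mathbf 0'$. Section 8 completes the proofs and gives two corollaries.

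Several ideas are borrowed. Coding a graph by commutation relations is due to Mekler [7], and recovering a structure through commutators with fixed parameters goes back to Mal'cev [8]. Codings in nilpotent groups were used to study computable copies in [9] and [10], though not the degrees of the central series. Locating generators in an arbitrary copy from finitely many parameters is also the method of [6]. The shift by large powers in Section 6 adapts a standard device for abelian groups; see Dobritsa [11].

## 2. Auxiliary information

### 2.1 Free nilpotent groups

Let $F$ be the free nilpotent group of class $n$ on a set $V$, and let $L=\bigoplus_kL_k$ be the free Lie ring on $V$. We use the following facts [2, Ch. 5].

For $k\le n$ we have $\gamma_kF/\gamma_{k+1}F\cong L_k$, with commutators corresponding to brackets. The basic commutators of weight $k$ form a basis of $L_k$. Every element of $F$ is uniquely an ordered product of powers of basic commutators of weight at most $n$, and this normal form is computable.

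The group $L_k$ is the direct sum of components $L_\mu$, where $\mu$ is the multiset of letters in a bracket. The ring $L$ embeds in the free associative ring, and so

$$[u,v]\ne0\quad\text{if }0\ne u\in L\text{ and the letter }v\text{ does not occur in }u.\tag{2}$$

### 2.2 Frames

A *frame* is a countably infinite set with finitely many unary functions and unary predicates. It is *positive* if its universe is $\mathbb N$, its functions are computable and its predicates are c.e.

**Lemma 1.** *Let $R_1,\dots,R_m$ be intrinsically c.e. relations on an infinite computable structure $\mathfrak A$ of finite signature. There is a positive frame with $m$ distinguished predicates whose tuples of degrees, taken over all positive copies of the frame, form the joint spectrum of $R_1,\dots,R_m$.*

*Proof.* Replace the operations of $\mathfrak A$ by their graphs, and let $r$ bound all arities, including those of the $R_i$. The universe of the frame is $\mathfrak A^r$, and its functions are $\pi_j(a_1,\dots,a_r)=(a_j,\dots,a_j)$. Take a predicate for each $R_i$, each basic relation, and the complement of each basic relation. For a $k$-ary relation, the predicate consists of the tuples whose first $k$ entries satisfy it.

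A computable copy of $\mathfrak A$ gives a positive copy of the frame. Conversely, in a positive copy the fixed points of $\pi_1$ form a computable set $A'$, and $(\pi_1,\dots,\pi_r)$ is a computable bijection of the universe onto $(A')^r$. The basic relations and their complements are c.e. on $A'$, so $A'$ is a computable copy of $\mathfrak A$. In both directions, the image of $R_i$ has the same degree as its predicate. ∎

## 3. A group whose hypercenters are read from a hypergraph

In Sections 3–5 we fix $n\ge2$ and a positive frame $M$ with distinguished predicates $D_1,\dots,D_{n-1},E_2,\dots,E_n$.

We first define a set $V$ of *vertices*. It is a disjoint union of finitely many *families*. A family $j$ has a domain, which is $\mathbb N$ or a predicate of $M$, and it contains one vertex $j(x)$ for each $x$ in that domain. The families are as follows.

- There are families $p_1,\dots,p_n$ with domain $\mathbb N$.
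- For each predicate $Q$ of $M$ there is a family $e_Q$ with domain $Q$.
- For each $1\le i\le n-1$ there are three groups of families: $n-i$ with domain $\mathbb N$, another $i+1$ with domain $\mathbb N$, and $i$ with domain $D_i$. Their vertices with index $x$ form the sets $\sigma_i(x)$, $\rho_i(x)$ and $\omega_i(x)$, respectively.

The set $V$ is c.e., and we list it without repetitions. The *edges* are the following $n$-element sets:

$$\{p_1(x),p_2(y),\dots,p_n(y)\}\quad(x\ne y),$$

$$(\sigma_i(x)\setminus\{v\})\cup\rho_i(x)\quad(v\in\sigma_i(x)),\qquad\qquad\sigma_i(x)\cup\omega_i(x)\quad(x\in D_i).$$

A set of vertices is *covered* if it lies in an edge. The set $\sigma_i(x)$ is covered exactly when $x\in D_i$. For all other finite sets of vertices, being covered is decidable. Indeed, the proper subsets of $\sigma_i(x)$ are always covered, and a set containing a vertex of $\omega_i(x)$ itself witnesses that $x\in D_i$.

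Let $F$ be free nilpotent of class $n$ on $V$. Let $R\le\gamma_nF=L_n$ be the sum of the components $L_\mu$ for which $\mu$ is not an edge, and put $B=F/R$. Since $R$ is spanned by a decidable set of basic commutators, $B$ has computable normal forms. Its lower central factors are $L_1,\dots,L_{n-1}$ and the sum of the $L_\mu$ over all edges $\mu$. In particular, $B$ has class $n$.

**Lemma 2.** *Let $1\le i\le n-1$ and $k=n-i$. Then $b\in\zeta_iB$ if and only if $b\in\gamma_kB$ and the image of $b$ in $L_k$ has zero component in $L_\sigma$ for every covered $k$-element set $\sigma$.*

*Proof.* Suppose $b\in\gamma_lB\setminus\gamma_{l+1}B$ with $l<k$. Choose distinct vertices $v_1,\dots,v_i$ not occurring in $b$. Since $l+i<n$, (2) gives $[b,v_1,\dots,v_i]\ne1$.

Now let $b\in\gamma_kB$ have image $\sum_\mu b_\mu$ in $L_k$. For vertices $v_1,\dots,v_i$, the commutator $[b,v_1,\dots,v_i]$ is the image of $\sum_\mu[b_\mu,v_1,\dots,v_i]$ in $L_n/R$. The summands lie in different components. By (2), a summand survives exactly when $b_\mu\ne0$ and $\mu$ together with $v_1,\dots,v_i$ forms an edge. Apply (1). ∎

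Thus $\zeta_iB$ is computable from $D_i$. If $h_i(x)$ is the commutator of the vertices of $\sigma_i(x)$ in a fixed order, or the single vertex when $i=n-1$, then

$$h_i(x)\in\zeta_iB\iff x\notin D_i.\tag{3}$$

## 4. The group of a frame and its two central series

We extend $B$ by finitely many commuting automorphisms. Some of them label the vertices, and others code the sets $E_i$.

### 4.1 The construction

Let $A=B/\gamma_2B$, the free abelian group on $V$. Let $Y$ be free abelian on symbols $c$, $c(x)$ and $y_i(x)$, where $x\in\mathbb N$ and $2\le i\le n$. We write these groups additively.

The table defines a finite set of indices $\alpha$, each with a length $l(\alpha)\le n-1$ and a homomorphism $\varphi_\alpha:A\to Y$. Vertices not mentioned in a row are sent to $0$.

| $\alpha$ | $l(\alpha)$ | $\varphi_\alpha$ |
|---|---|---|
| a family $j$ | $1$ | $j(x)\mapsto c(x)$ |
| $*$ | $1$ | $p_1(x)\mapsto c$ |
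| a function $f$ of $M$ | $1$ | $p_1(x)\mapsto c(f(x))$ |
| $o$ and $o'$ | $1$ | zero |
| $(i,+)$, $2\le i\le n$ | $i-1$ | $e_{E_i}(x)\mapsto y_i(x)$ |
| $(i,-)$, $3\le i\le n$ | $i-2$ | $p_1(x)\mapsto y_i(x)$ |
| $(2,-)$ | $1$ | $p_1(x)\mapsto2y_2(x)$ |

For $1\le l<l(\alpha)$, let $A_{\alpha,l}$ be a copy of $A$ with basis $v_{\alpha,l}$, $v\in V$. Put

$$U=Y\oplus\bigoplus_{\alpha,l}A_{\alpha,l},\qquad\Lambda=A\oplus U.$$

Define an endomorphism $\theta_\alpha$ of $\Lambda$, written on the right, by

$$v\mapsto v_{\alpha,1}\mapsto\cdots\mapsto v_{\alpha,l(\alpha)-1}\mapsto\varphi_\alpha(v)\qquad(v\in V).$$

It kills $Y$ and the groups $A_{\beta,l}$ with $\beta\ne\alpha$. Then $\theta_\alpha\theta_\beta=0$ for $\alpha\ne\beta$, and $U\theta_\alpha^{l(\alpha)}=0$.

Let $P$ be the free nilpotent group of class 2 on letters $t_\alpha$. Let $t_\alpha$ act on $B\times U$ by

$$(b,u)\mapsto\big(b,\ u+(\bar b+u)\theta_\alpha\big),$$

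where $\bar b$ is the image of $b$ in $A$. These maps are commuting automorphisms. We define

$$G=G(M)=(B\times U)\rtimes P.$$

The normal forms in $B$, $U$ and $P$ give the *natural* constructivization of $G$. An isomorphism of positive frames induces an isomorphism of their groups, which is computable if the given isomorphism is.

The subgroup $\gamma_2P$ is central in $G$. The elements $t_o,t_{o'}$ centralize $B\times U$, and their common centralizer in $P$ is $\gamma_2P$. So their common centralizer in $G$ is

$$H=B\times U\times\gamma_2P.$$

For $g=(b,u,\pi)\in H$ put $\bar g=\bar b$. Then, for $l\ge1$,

$$[g,t_\alpha^{(l)}]=(\bar g+u)\theta_\alpha^l,\qquad\text{in particular}\quad[g,t_\alpha^{(l(\alpha))}]=\varphi_\alpha(\bar g).\tag{4}$$

Let $U_m$ be the sum of $Y$ and the groups $A_{\alpha,l}$ with $l\ge m$, and put $Z_m=U_m\times\gamma_2P$. By (4),

$$G\ge B\times Z_1\ge\gamma_2B\times Z_1\ge\cdots\ge\gamma_nB\times Z_1\ge Z_1\ge\cdots\ge Z_{n-1}\ge1\tag{5}$$

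is a central series. Its factors are free abelian with computable coordinates, so $G$ is torsion-free. Order each factor lexicographically, and give $g\ne1$ the sign of its image in the factor belonging to the last term of (5) that contains it. This is a computable order under the natural constructivization.

### 4.2 The degrees of the terms

In this subsection, degrees refer to the natural constructivization.

**Lemma 3.** *The group $G$ has class $n$, and $\gamma_kG\equiv_TE_k$ for $2\le k\le n$.*

*Proof.* Put $\Lambda_m=\sum_\alpha\Lambda\theta_\alpha^m$ and, for $k\ge2$,

$$\Gamma_k=\gamma_kB\times\Lambda_{k-1}\times\gamma_kP.$$

These subgroups are normal, and $\Gamma_k\le\gamma_kG$ by (4). Checking on generators shows that $G/\Gamma_2$ is abelian and that $[\Gamma_k,G]\le\Gamma_{k+1}$. Hence $\gamma_kG=\Gamma_k$. Since $\Lambda_n=0$, the class is $n$.

The group $\Lambda_{k-1}$ is the sum of the $A_{\alpha,l}$ with $l\ge k-1$ and the $\varphi_\alpha(A)$ with $l(\alpha)\ge k-1$. So $Y\cap\Lambda_{k-1}$ is spanned by

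- all $y_i(x)$ with $i>k$;
- the $y_k(x)$ with $x\in E_k$;
- when $k=2$, also $c$, all $c(x)$ and all $2y_2(x)$.

Thus $E_k$ decides membership in $\gamma_kG$, and $y_k(x)\in\gamma_kG$ exactly when $x\in E_k$. ∎

**Lemma 4.** *If $n\ge3$, then $\zeta_iG\equiv_TD_i$ for $1\le i\le n-1$. If $n=2$, then $\zeta_1G$ is computable.*

*Proof.* The group $G$ maps onto $B$ and onto $\bar G=\Lambda\rtimes P$. The kernels $U\rtimes P$ and $\gamma_2B$ meet trivially. By (1), an element lies in $\zeta_iG$ exactly when its images lie in $\zeta_iB$ and $\zeta_i\bar G$.

We claim that $\zeta_i\bar G$ is computable. Apply (1) to an element $\lambda\pi$, where $\lambda\in\Lambda$ and $\pi\in P$, using the $t_\alpha$ and the elements of $\Lambda$ as generators. Since $\gamma_2\bar G$ centralizes $\Lambda$, we may assume that $x_2,\dots,x_i$ are among the $t_\alpha$. Only finitely many of these commutators have $x_1$ among the $t_\alpha$ too.

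The commutators with $x_1\in\Lambda$ all vanish exactly when $\pi$ acts trivially on $\Lambda/\Lambda'$, where $\Lambda'$ is the subgroup killed by all products of $i-1$ operators $\theta_\alpha$. Such $\pi$ form a subgroup containing $\gamma_2P$. It is decidable because $P/\gamma_2P$ is finitely generated abelian. This proves the claim, and with Lemma 2 it gives $\zeta_iG\le_TD_i$.

Let $n\ge3$. If $i<n-1$, then $h_i(x)$ has trivial image in $\bar G$. The vertex $h_{n-1}(x)$ is killed by all products of $n-1$ operators, because the only index of length $n-1$ is $(n,+)$ and $\varphi_{(n,+)}$ vanishes on it. So the image of $h_i(x)$ always lies in $\zeta_i\bar G$. Now (3) gives $D_i\le_T\zeta_iG$.

Let $n=2$. A central element $g$ lies in $H$ and satisfies $\varphi_j(\bar g)=0$ for every family $j$, so $\bar g=0$. Since $U=Y$ in this case, the center is $\gamma_2B\times Y\times\gamma_2P$. ∎

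## 5. All constructivizations of the group of a frame

Commutators with the $t_j$ determine a vertex only modulo $\gamma_2B\times Z_1$. Because all relations of $B$ have the top weight $n$, this ambiguity is absorbed by automorphisms.

**Lemma 5.** *For each $v\in V$ choose any $v'\in H$ with $\overline{v'}=v$. There is an automorphism $\psi$ of $G$ that fixes $Y$ and $P$ pointwise and satisfies*

$$\psi(v)=v',\qquad\psi(v_{\alpha,l})=[v',t_\alpha^{(l)}].$$

*Proof.* The map $v\mapsto v'$ extends to a homomorphism $F\to H$. A commutator of weight $n$ in $H$ does not change when its entries are multiplied by elements of $\gamma_2B\times Z_1$. So this homomorphism agrees on $\gamma_nF$ with the projection $F\to B$, and hence factors through $B$. The group $U$ is free abelian and central in $H$. The stated values therefore define a homomorphism $\psi:B\times U\to H$.

We check that $\psi([g,t_\beta])=[\psi(g),t_\beta]$ for the generators $g$ of $B\times U$. If $g\in Y$, or $g=v_{\alpha,l}$ with $\alpha\ne\beta$, both sides are trivial. Otherwise $g=v_{\beta,l}$ with $0\le l<l(\beta)$, where $v_{\beta,0}=v$. If $l+1<l(\beta)$, the equality holds by definition. If $l+1=l(\beta)$, both sides equal $\varphi_\beta(v)$ by (4). Thus $\psi$ extends to an endomorphism of $G$ fixing $P$.

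For $b\in\gamma_kB$ we have $\psi(b)\equiv b$ modulo $\gamma_{k+1}B\times Z_1$. By (4), $\psi(v_{\alpha,l})\equiv v_{\alpha,l}$ modulo $U_{l+1}$. So $\psi$ preserves the series (5) and induces the identity on its factors. It is therefore bijective. ∎

**Proposition 1.** *For every constructivization $\nu$ of $G(M)$ there is a positive frame $M'\cong M$ such that $(G(M),\nu)$ is computably isomorphic to $G(M')$ with its natural constructivization.*

*Proof.* Fix the $\nu$-numbers of $c$ and of all the $t_\alpha$. The subgroup $H$ is computable under $\nu$, being the centralizer of $t_o,t_{o'}$.

For a family $j$, call $g\in H$ a *$j$-lift* of an element $u$ if $[g,t_j]=u$ and $g$ commutes with $t_k$ for all other families $k$. This relation is computable. By (4), $u$ has a $j$-lift exactly when $u=\sum\lambda_xc(x)$, with $x$ ranging over the domain of $j$. Its $j$-lifts are then the $g\in H$ with $\bar g=\sum\lambda_xj(x)$.

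Let $g_1,\dots,g_n$ be lifts of $u=\sum\lambda_xc(x)$ for the families $p_1,\dots,p_n$. By multilinearity and the choice of edges, in $\gamma_nB$ we have

$$[g_1,\dots,g_n]=\sum_{x\ne y}\lambda_x\lambda_y^{n-1}\,[p_1(x),p_2(y),\dots,p_n(y)].$$

The commutators on the right are linearly independent. So the left side is trivial exactly when at most one $\lambda_x$ is nonzero. Moreover, $[g_1,t_*]=(\sum\lambda_x)c$.

Consequently, $u$ is one of the elements $c(x)$ if and only if it has such lifts with $[g_1,\dots,g_n]=1$ and $[g_1,t_*]=c$. The set of all $c(x)$ is thus c.e. under $\nu$. List it effectively without repetitions as $c(\eta0),c(\eta1),\dots$, where $\eta$ is a permutation of $\mathbb N$, not necessarily computable.

Let $M'$ be the frame on $\mathbb N$ for which $\eta:M'\to M$ is an isomorphism. Its functions are computable, since $c(f(x))=[g,t_f]$ for any $p_1$-lift $g$ of $c(x)$. Its predicates are c.e., since $x\in Q$ exactly when $c(x)$ has an $e_Q$-lift. So $M'$ is positive, and $\eta$ induces an isomorphism $\eta_*:G(M')\to G(M)$.

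For each vertex $j(m)$ of $M'$, search for a $j$-lift of $c(\eta m)$ and call it $j(\eta m)'$. Let $\psi$ be the automorphism that Lemma 5 gives for these choices. We can compute the $\nu$-number of the image under $\psi\eta_*$ of each generator of $G(M')$. This is immediate for $c$, $t_\alpha$, $c(m)$, the vertices and the $v_{\alpha,l}$. For $i\ge3$, the image of $y_i(m)$ is $[p_1(\eta m)',t_{(i,-)}^{(i-2)}]$. The image of $y_2(m)$ is the unique square root of $[p_1(\eta m)',t_{(2,-)}]$. Hence $\psi\eta_*$ is a computable isomorphism. ∎

## 6. The center of a torsion-free group of class two

We prove Theorem 6. The centralizer of a finite set is computable under every constructivization. Suppose that $Z/I$ has finite rank, and let $z_1,\dots,z_r\in Z$ be a maximal independent system modulo $I$. Then $Z$ consists of the elements with a positive power in $\langle z_1,\dots,z_r\rangle\gamma_2G$. So $Z$ is c.e. as well as co-c.e. under every constructivization, and is computable.

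From now on, assume that $Z/I$ has infinite rank and that $Z$ is not the centralizer of a finite set. Let $g_0,g_1,\dots$ list $G$ according to some constructivization. Let $K=\bigcup_sK_s$ be a complete c.e. set with a computable enumeration.

### 6.1 Moving an element out of the center

Let $\Phi\subseteq S\subseteq G$ be finite. A map $\varphi$ from $S$ to a group *respects products* if $\varphi(x)\varphi(y)=\varphi(xy)$ whenever $x,y,xy\in S$.

Call $g\in S$ *free over $\Phi$ in $S$* if some $\chi:S\to\mathbb Z$ respects products, vanishes on $\Phi$ and has $\chi(g)\ne0$. This is a decidable question of linear algebra. An element that is not free over $\Phi$ in $S$ is not free over $\Phi$ in any larger set.

Call $g$ *good over $\Phi$* if it is central and is free over $\Phi$ in every finite $S\supseteq\Phi\cup\{g\}$. Good elements exist. Since $Z/I$ has infinite rank, there are $g\in Z$ and a homomorphism $G\to\mathbb Q$ vanishing on $\Phi$ but not at $g$. On each finite set we can clear its denominators.

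**Lemma 6.** *If $g$ is free over $\Phi$ in $S$, one can effectively find an element $h\in G$ and an injective map $\varphi:S\to G$ that respects products, fixes $\Phi$ pointwise and satisfies $[\varphi(g),h]\ne1$.*

*Proof.* Let $\chi$ witness freeness. The centralizer of $S$ is larger than $Z$, so we can find $w$ commuting with $S$ and $h$ with $[w,h]\ne1$. For each integer $N$, the map $\varphi_N(x)=xw^{N\chi(x)}$ respects products and fixes $\Phi$. Since $w$ has infinite order, $\varphi_N$ is injective for all but finitely many $N$. Also

$$[\varphi_N(g),h]=[g,h][w,h]^{N\chi(g)}$$

is trivial for at most one $N$. Search for a suitable $N$. ∎

### 6.2 The new constructivization

After stage $s$ we have an injective map $f_s$ from a finite initial segment of $\mathbb N$ onto a set $S_s\supseteq\{g_0,\dots,g_s\}$. We also have *markers* $b_0,\dots,b_{\ell-1}$ in its domain, where $\ell\le s$. For $k\le\ell$ put

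$$\Phi_k=\{g_j,\ f_s(j),\ f_s(b_j):j<k\}.$$

We maintain the condition that $f_s(b_k)$ is free over $\Phi_k$ in $S_s$ for every $k<\ell$. Initially $f_0(0)=g_0$ and $\ell=0$.

**Stage $s+1$.** We first prepare candidates $f^0,\dots,f^\ell$. For $k<\ell$, apply Lemma 6 to $f_s(b_k)$, $\Phi_k$ and $S_s$ to obtain $\varphi$ and $h$. For $k=\ell$, take $\varphi=\mathrm{id}$ and $h=1$. Let $f^k$ be an injective extension of $\varphi\circ f_s$ to a finite initial segment, whose range contains $g_0,\dots,g_{s+1}$, the element $h$, and all products of two elements of $\varphi(S_s)\cup\{h\}$. Note that $f^k$ agrees with $f_s$ on $f_s^{-1}(\Phi_k)$.

For $j<k$, say that $j$ *objects to* $f^k$ if one of the following holds:

- $j\in K_{s+1}\setminus K_s$;
- $f_s(b_j)$ fails to commute with one of $g_0,\dots,g_{s+1}$;
- $f_s(b_j)$ is not free over $\Phi_j$ in the range of $f^k$.

*Choose* the least $k$ that objects to some candidate, or $k=\ell$ if there is no objection. Put $f_{s+1}=f^k$ and remove all markers $b_j$ with $j\ge k$. No $j<k$ objects to $f^k$, so the remaining markers still satisfy the freeness condition.

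Finally, look for elements of $S_{s+1}$ that commute with $g_0,\dots,g_{s+1}$ and are free over $\Phi_k$ in $S_{s+1}$. If there are any, take the first in the list $g_0,g_1,\dots$ and place $b_k$ on its preimage under $f_{s+1}$.

**Lemma 7.** *Every marker is eventually placed and never removed again.*

*Proof.* Suppose that $b_0,\dots,b_{k-1}$ are permanently placed. From then on the chosen index is at least $k$. So $\Phi_k$ is constant, and $f_s$ no longer changes on its preimage.

Let $g$ be the first element that is good over $\Phi_k$. For all large $s$ we have $g\in S_s$, and each earlier element either fails to commute with one of $g_0,\dots,g_s$ or is not free over $\Phi_k$ in $S_s$. Hence, whenever $k$ is chosen at a late stage, $b_k$ is placed on the preimage of $g$. After such a placement, $k$ can object only by entering $K$, which happens at most once. And whenever $b_k$ is absent, $k$ is chosen at the next stage. ∎

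Since $\Phi_{k+1}$ contains $g_k$ and $f_s(k)$, the limit $\nu=\lim_sf_s$ exists and is a bijection $\mathbb N\to G$. For $a,b$ in the domain of $f_s$, we can find $d$ with $f_{s+1}(a)f_{s+1}(b)=f_{s+1}(d)$. This equality persists at all later stages, because the maps $\varphi$ respect products. Thus $\nu$ is a constructivization.

Suppose that $b_0,\dots,b_{k-1}$ are permanently placed and that $b_k$ is now on the number $b$. If it stays there, then $\nu(b)$ is central, since otherwise $k$ would eventually object. If it is removed, then $k$ is the chosen index at that stage. The new image of $b$ does not commute with $h$, and their two products receive different numbers, so $\nu(b)\notin Z$. Therefore the placement is permanent exactly when $\nu(b)\in Z$.

By induction on $k$, the oracle $\nu^{-1}(Z)$ finds a stage $s$ at which $b_k$ is permanently placed. Then $k\in K$ if and only if $k\in K_s$. So $K\le_T\nu^{-1}(Z)$. As this set is co-c.e., $T(G,Z,\nu)=\mathbf 0'$. Theorem 6 is proved. ∎

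## 7. A group of class two whose center is always complete

**Proposition 2.** *For all c.e. sets $D$ and $E$ there is a computable torsion-free nilpotent group $G$ of class 2 such that, under every constructivization, $\zeta_1G\ge_TD$, $\gamma_2G\equiv_TE$, and $G$ has a computable order.*

Section 6 shows that central elements outside the isolator of the commutant may be impossible to locate. We use congruences modulo primes instead. They will code $D$, witness non-membership in the isolator, and witness linear independence.

### 7.1 The construction

We may assume $0\in E$. Take the rational vector space with basis $z,a,u_k,y_k$ $(k\in\mathbb N)$, and write $x[a],x[u_k],x[y_k]$ for the coordinates of a vector $x$. Put $U_0=\bigoplus_k\mathbb Zu_k$ and $Y_0=\bigoplus_k\mathbb Zy_k$.

Choose effectively pairwise distinct primes $p(u)$, for $0\ne u\in U_0$, and $q_m$, for $m\in\mathbb N$, such that $u\notin p(u)U_0$. Let $C$ be the subgroup generated by $\mathbb Qz$, $a$, $U_0$, $Y_0$ and the elements

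$$\frac{u-a}{p(u)}\quad(0\ne u\in U_0),\qquad\frac{u_k-y_{m+1+k}}{q_m}\quad(k\le m).\tag{6}$$

Put $I=\mathbb Qz\oplus Y_0$.

**Lemma 8.**

(i) *If $p(u)\nmid u[u_k]$, then $a\notin p(u)C+\{x\in C:x[a]=x[u_k]=0\}$.*

(ii) *$(\mathbb Za\oplus Y_0)\cap q_mC=q_m(\mathbb Za\oplus Y_0)$.*

(iii) *If $x\in C$ has $x[a]=0$ and $x[u_k]=0$ for all $k$, then $x\in I$.*

*Proof.* Let $p$ be a prime. Let $\lambda$ be an integer combination of coordinates, other than that of $z$, which vanishes on the generators (6) with denominator $p$. Then all values of $\lambda$ on $C$ have denominators prime to $p$.

For (i), take $p=p(u)$ and $\lambda(x)=u[u_k]\,x[a]+x[u_k]$. Its value at $a$ is not divisible by $p$.

For $p=q_m$, take the functionals $x[a]$; $x[y_{m+1+k}]+x[u_k]$ for $k\le m$; and $x[y_j]$ for the remaining $j$. On $\mathbb Za\oplus Y_0$ they are just the coordinates, which proves (ii).

For primes not among the $q_m$ we may take every $x[y_j]$. Together with the preceding functionals, this shows that no prime divides the denominator of any $x[y_j]$ in (iii). ∎

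Let $X$ be the direct sum of $C$ and the free abelian group on $v_k$ $(k\in\mathbb N)$ and $e_k$ $(k\in E)$. Let $W$ be the direct sum of $\mathbb Qs$ and the free abelian group on $t_0,t_1,t_2$ and $w_k$ $(k\in D)$. Define a bilinear map on the rational spans by the following values, all other pairs of basis vectors going to zero:

$$\beta(a,s)=z,\qquad\beta(u_k,w_k)=z,\qquad\beta(e_0,w_k)=2y_{k+1},$$

$$\beta(v_k,t_0)=2y_k,\qquad\beta(v_k,t_1)=2y_{k+1},\qquad\beta(e_k,t_2)=y_k.$$

Then $\beta(X,W)\subseteq I$ and $\beta(I,W)=0$. Put $G=X\rtimes W$, where $x^w=x+\beta(x,w)$.

The groups $X$ and $W$ are c.e. subgroups of computable vector spaces, so $G$ is computable. It is torsion-free of class 2, and

$$[xw,x'w']=\beta(x,w')-\beta(x',w).$$

This formula gives the following.

- The centralizer of $\{a,v_0,e_0\}$ is $X$, and that of $\{a,v_0,e_0,t_0,t_2\}$ is $C$.
- The center is $\{x\in C:x[a]=0\text{ and }x[u_k]=0\text{ for all }k\in D\}$.
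- The commutant is generated by $\mathbb Qz$, all $2y_k$, and the $y_k$ with $k\in E$.

### 7.2 Proof of Proposition 2

Fix any constructivization and the numbers of $z,a,y_0,v_0,e_0,s,t_0,t_1,t_2$. Then $X$ and $C$ are computable, and $\mathbb Qz$ is c.e.

The sequence $y_k$ is computable. Given $y_k$, find $x\in X$ with $[x,t_0]=2y_k$; then $[x,t_1]=2y_{k+1}$. Hence $I$ is c.e., and the coordinates of its elements can be found by search.

**The center.** We have

$$k\notin D\iff a\in p(u_k)C+\zeta_1G.$$

If $k\notin D$, this holds by (6), because $u_k$ is central. The converse is Lemma 8(i). So the complement of $D$ is c.e. in $\zeta_1G$, and $D\le_T\zeta_1G$.

**The commutant.** Elements of $I$ lie in $C$ and commute with $s$. For $x\in C$ commuting with $s$, that is, with $x[a]=0$, we claim

$$x\notin I\iff Nx-a\in p(u)C+I\ \text{ for some }N\ge1\text{ and }0\ne u\in U_0.$$

If $x\notin I$, then by Lemma 8(iii) some multiple $Nx$ lies in $u+I$ with $u\ne0$, and (6) applies. If $x\in I$, the right side would give $a\in p(u)C+I$, contrary to Lemma 8(i).

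Thus $I$ is co-c.e., and hence computable. To test an element for membership in $\gamma_2G$, test it for membership in $I$, find its coordinates, and ask whether $k\in E$ for each odd coordinate $x[y_k]$. Conversely, $k\in E$ exactly when $y_k\in\gamma_2G$. So $\gamma_2G\equiv_TE$.

**The order.** We claim that $x_1,\dots,x_r\in C$ are linearly independent modulo $\mathbb Qz$ if and only if there are $N\ge1$, $m\in\mathbb N$ and $h_1,\dots,h_r\in\mathbb Za\oplus Y_0$ such that

$$Nx_i-h_i\in q_mC\ \text{ for all }i,\qquad h_1,\dots,h_r\text{ are independent modulo }q_m.\tag{7}$$

Suppose they are independent. Choose $N$ so that all coordinates of the $Nx_i$, except that of $z$, are integers. Their matrix has a nonzero $r\times r$ minor. Choose $m$ larger than all indices that occur, and such that $q_m$ does not divide this minor. Obtain $h_i$ from $Nx_i$ by deleting the $z$-term and replacing each $u_k$ by $y_{m+1+k}$. Then (7) holds.

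Conversely, suppose (7) holds and $\sum n_ix_i\in\mathbb Qz$ for integers $n_i$ with greatest common divisor 1. Then $\sum n_ih_i\in q_mC$, which contradicts Lemma 8(ii).

Condition (7) is c.e., and so is dependence modulo $\mathbb Qz$. Hence we can compute a maximal independent sequence $z,x_1,x_2,\dots$ in $C$. Call a nonzero element of $C$ positive if its last nonzero rational coordinate in this sequence is positive. This is a computable order on $C$. It is invariant under conjugation by $G$, which fixes $\mathbb Qz$ pointwise and acts trivially on $C/\mathbb Qz$.

The map

$$g\mapsto\big([g,a],[g,v_0],[g,e_0],[g,t_0],[g,t_2]\big)$$

is a computable homomorphism $G\to C^5$ with kernel $C$. Call $g\notin C$ positive if its image is lexicographically positive. Together with the order on $C$, this gives a computable order on $G$. ∎

## 8. Completion of the proofs and two corollaries

**Proof of Theorem 5.** The condition is necessary, because $\mathrm{Sp}(G)$ is the joint spectrum of the complements of the $\zeta_iG$ and of the $\gamma_iG$.

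For the converse, take the frame $M$ of Lemma 1 and call its distinguished predicates $D_1,\dots,D_{n-1},E_2,\dots,E_n$. By Proposition 1, the computable copies of $G(M)$ are, up to computable isomorphism, the groups $G(M')$ with $M'$ a positive copy of $M$. By Lemmas 3 and 4, the terms of the two series in $G(M')$ have the degrees of the distinguished predicates of $M'$. Each $G(M')$ has a computable order by Subsection 4.1. ∎

**Proof of Theorem 4.** Clearly (b) implies (a), and (a) implies (c) by Theorem 6. Assume (c), and choose c.e. sets $D_i\in\mathbf d_i$ and $E_i\in\mathbf e_i$.

Suppose $n\ge3$ or $\mathbf d_1=\mathbf 0$. Let $M$ be $\mathbb N$ with the successor function and these predicates. Every positive copy of $M$ is computably isomorphic to $M$, so $G(M)$ is autostable by Proposition 1. It satisfies (b) by Section 4.

If $n=2$ and $\mathbf d_1=\mathbf 0'$, apply Proposition 2 to $D_1$ and $E_2$. The center is always co-c.e. and computes $D_1$, so its degree is always $\mathbf 0'$. ∎

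Hirschfeldt [12] proved that the degrees of any nonempty uniformly c.e. family of sets form the spectrum of an intrinsically c.e. relation on a computable structure. The structure may be taken to be a graph [10]. Applying Theorem 5, with all other relations empty, we obtain the following.

**Corollary 1.** *Let $n\ge3$, and let $S$ be the set of degrees of a nonempty uniformly c.e. family; for example, any nonempty finite set of c.e. degrees. There is a computable torsion-free nilpotent group of class $n$ whose center takes exactly the degrees in $S$ as the constructivization varies, while all other terms of both series are always computable.*

The next corollary shows that one series can sometimes be made computable only at the expense of the other.

**Corollary 2.** *For every $n\ge3$ there is a torsion-free nilpotent group $G$ of class $n$ whose upper central series is computable under one constructivization and whose lower central series is computable under another, while*

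$$T(G,\zeta_iG,\nu)\vee T(G,\gamma_kG,\nu)=\mathbf 0'$$

*for every constructivization $\nu$ and all $1\le i\le n-1$, $2\le k\le n$.*

*Proof.* Identify $\mathbb N$ with $\mathbb N^2$. Take the frame with the function $f(x,m)=(x+1,0)$, all $D_i$ equal to a set $D$, and all $E_i$ equal to a set $E$, defined as follows. The point $(x,0)$ lies in both sets. For $m\ge2$, the point $(x,m)$ lies only in $D$ if $m$ is even, and only in $E$ if $m$ is odd. The point $(x,1)$ lies only in $E$ if $x$ is in the complete c.e. set $K$, and in neither set otherwise.

In this frame $D$ is computable. Putting the points $(x,1)$ with $x\in K$ into $D$ instead gives an isomorphic positive frame in which $E$ is computable.

In any positive copy, the sequence of points $(x,0)$ is computable from $(0,0)$. Moreover, $x\notin K$ exactly when some point outside $D\cup E$ is sent by $f$ to $(x+1,0)$. So $K\le_TD\oplus E$ in every positive copy. Apply Proposition 1 and Lemmas 3 and 4. ∎
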